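\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Ws}{\mathbf{W}^\star}
\newcommand{\Wh}{\widehat{\mathbf{W}}}
\newcommand{\D}{\boldsymbol{\Delta}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\PO}{\mathcal{P}_\Omega}
\newcommand{\op}{\mathrm{op}}
\newcommand{\kmax}{\kappa_{\max}}
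\newcommand{\kmin}{\kappa_{\min}}

\title{Group-Aware Matrix Estimation without Cones or Peeling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the rows of a partially observed matrix carry several labels at once, it is natural to penalize the nuclear norm of each labelled submatrix. Golubovic, Shen, Allen, and Zikry call this estimator GAME. They bound its Frobenius error by applying the restricted strong convexity theorem of Negahban and Wainwright to every block. We give a proof of about two pages whose only outside ingredients are the matrix Bernstein inequality and Mirsky's singular value inequality. The curvature of the loss comes from the first moment of one random variable, so no cones, peeling, coverings, or concentration inequalities for empirical processes appear. The argument also lowers the overlap factor from $\kmax^2/\kmin^3$ to $\kmax/\kmin^2$ and removes the size of the smallest category from the sampling requirement. Our bound carries one additional factor, equal to $1$ whenever the entrywise constraint is at most the noise level. We show that the original statement is false without such a factor.
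\end{abstract}

\section{Introduction}

A viewer in a ratings table has both an age and an occupation, and a recorded neuron has both a brain region and a session. Each label selects a set of rows, and the selected submatrix may have much smaller rank than the whole. Group-Aware Matrix Estimation (GAME), introduced by \citet{game}, uses this structure by adding one nuclear-norm penalty per label to the least-squares loss. Their main theorem bounds the error through the sum of local complexities $\sum_c r_c(n_c\vee m)$, where block $c$ has size $n_c\times m$ and rank $r_c$.

The hard step in such a theorem is to pass from the error on the sampled entries to the error on all entries. The original analysis controls the number of samples in each block, derives a cone constraint, checks each block against the hypotheses of a restricted strong convexity (RSC) theorem \citep{nw}, and treats small errors as a separate case. The RSC theorem has a long proof of its own.

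In this work, we make the passage directly. Optimality of the estimator bounds the sum of two quantities: the sampled squared error and the penalty evaluated at the error matrix. We consider the largest amount by which a multiple of the full squared error can exceed such a sum. An exchange of two samples compares the mean of this deficit with that of a linear problem, whose value is zero unless a random sign matrix has an unusually large block. The mean is therefore so small that Markov's inequality gives the required confidence.

\paragraph{Contributions}
\begin{itemize}
\item \textbf{A short and complete proof.} We derive the GAME error bound, for the original estimator and tuning, from three brief lemmas. The curvature inequality is proved in full, including the step usually delegated to symmetrization and contraction.
\item \textbf{A sharper bound from fewer samples.} The overlap factor improves, two of the three terms in the failure probability disappear, and $N\ge n\log(n+m)$ samples suffice however small the categories are.
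\item \textbf{A necessary correction at low noise.} The bound printed in \citet{game} tends to zero with the noise, which no estimator can achieve. Our theorem implies that bound when the entrywise constraint is at most a constant times the noise level, and supplies the missing factor otherwise.
\end{itemize}

Section~\ref{sec:related} reviews earlier proofs, Section~\ref{sec:game} states the results, and Appendix~\ref{app:theory} proves them.

\section{Related Work}\label{sec:related}

\subsection{Matrix Completion with Bounded Entries}

\citet{nw} prove RSC for entrywise sampling by peeling, covering, and concentration. The closest proof to ours is that of \citet{klopp}, who treats a single nuclear norm and dispenses with the covering. The random sign matrix used below is central to her argument, and her rate already involves the larger of the noise level and the entrywise bound. She still needs a cone, a case distinction, peeling, and Massart's concentration inequality, and her bound has an extra term of order $\sqrt{\log(n+m)/N}$. Later analyses also rely on peeling \citep{cao,liuweng}; the second of these removes the logarithm from the rate for a single penalty, which we do not attempt. \citet{klt} avoid RSC by replacing the quadratic part of the loss with its expectation, but this changes the estimator.

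\subsection{Issues with Blockwise Arguments}

With overlapping penalties, optimality gives a single inequality summed over all categories. It does not place each block in a cone of its own, which makes a blockwise use of RSC delicate. Adding up blockwise losses also counts a sample up to $\kmax$ times. We never split the loss. Only linear forms are split over the categories, using the row-multiplicity weights of \citet{game}.

\subsection{Offset Processes and Contraction}

Keeping a negative term inside a supremum, in place of localizing it, is an established technique in learning theory. \citet{lr} carry a penalty and a quadratic term through symmetrization and contraction in their study of aggregation, and \citet{lrs} develop offset Rademacher complexity for the square loss. Our exchange lemma merges symmetrization with the one-coordinate step in the proof of the contraction principle \citep{lt,mz,maurer}. The use of Mirsky's inequality in place of tangent spaces follows \citet{omfh}. What we add is the observation that, with the GAME penalty in the offset, a first moment already proves the high-probability theorem.

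\section{Group-Aware Matrix Estimation (GAME)}\label{sec:game}

\subsection{Problem Formulation}

Let $\Ws\in\mathbb R^{n\times m}$ be the target and let $(I_c)_{c\in\cC}$ be finitely many nonempty sets of rows. Write $\bA_c$ for the restriction of a matrix $\bA$ to the rows in $I_c$, and put $n_c=|I_c|$, $d_c=n_c+m$, and $r_c=\operatorname{rank}(\Ws_c)$. Row $i$ lies in $\kappa(i)$ of the sets, and $\kmin,\kmax$ are the extreme values of $\kappa(i)$.

Positions $\omega_t=(i_t,j_t)$, $t=1,\dots,N$, are drawn independently and uniformly from $[n]\times[m]$, and $\mathbf E$ is a noise matrix independent of them. A position may be drawn twice, so a convention for repeats is needed. We treat two.
\begin{itemize}
\item[(M)] \emph{Each draw is a new measurement.} The pairs $(\omega_t,\xi_t)$ are i.i.d., and $\xi_t$ has the law of $E_{ij}$ given $\omega_t=(i,j)$. The loss is $\mathcal L(\W)=\frac12\sum_t(W^\star_{\omega_t}+\xi_t-W_{\omega_t})^2$.
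\item[(P)] \emph{Repeats are discarded.} The loss is $\mathcal L(\W)=\frac12\|\PO(\Ws+\mathbf E-\W)\|_F^2$, where $\PO$ is the projection onto the sampled entries. Here we assume $N\le nm$.
\end{itemize}
\citet{game} define their loss as in (P) and compute as in (M). Under (P) some upper limit on $N$ is unavoidable, because the data stop changing once every entry has been seen. Given weights $\lambda_c>0$ and a spikiness parameter $\alpha^\star$, the estimator is
\begin{equation}\label{eq:game}
\Wh\in\operatorname*{arg\,min}_{\|\W\|_\infty\le b}\ \mathcal L(\W)+\Phi(\W),
\qquad \Phi(\W):=\sum_{c\in\cC}\lambda_c\|\W_c\|_*,\qquad b:=\frac{\alpha^\star}{\sqrt{nm}}.
\end{equation}

\subsection{Theoretical Guarantees}

\begin{assumption}[Subexponential Noise]\label{ass:noise}
For some $\sigma,R>0$, the independent centered variables $E_{ij}$ satisfy $\E E_{ij}^k\le\frac{k!}{2}R^{k-2}\sigma^2$ for $k=2,3,\dots$.
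\end{assumption}

\begin{assumption}[Feasibility]\label{ass:feasible}
$\|\Ws\|_\infty\le b$.
\end{assumption}

\begin{assumption}[Cover]\label{ass:cover}
Every row lies in some $I_c$.
\end{assumption}

Assumption~\ref{ass:feasible} follows from the spikiness assumption of \citet{game} with their normalization $\|\Ws\|_F\le1$. We abbreviate
\[
p:=\frac N{nm},\quad L:=\log(n+m),\quad s_c:=\sqrt{p\,(n_c\vee m)\log d_c},\quad
\ell_c:=\sigma s_c+R\log d_c,\quad \gamma:=1\vee\frac b\sigma .
\]

\begin{theorem}[Frobenius Error]\label{thm:main}
Adopt either convention and let Assumptions~\ref{ass:noise}--\ref{ass:cover} hold. Suppose that $N\ge nL$ and that $\lambda_c\ge256\,\ell_c/\kmin$ for all $c$. With probability at least $1-\sum_cd_c^{-1}$, every solution of \eqref{eq:game} satisfies
\begin{equation}\label{eq:general}
\|\Wh-\Ws\|_F\le\frac{17\gamma}{p}\Bigl(\kmax\sum_{c\in\cC}\lambda_c^2r_c\Bigr)^{1/2}.
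\end{equation}
In particular, if $\lambda_c=a\ell_c/\kmin$ with $a\ge256$, then on the same event
\begin{equation}\label{eq:rate}
\frac{\|\Wh-\Ws\|_F^2}{nm}\le578\,a^2\gamma^2\,\frac{\kmax}{\kmin^2}\cdot\frac LN
\sum_{c\in\cC}r_c\Bigl[\sigma^2(n_c\vee m)+\frac{R^2L}{p}\Bigr].
\end{equation}
\end{theorem}

The next result explains the factor $\gamma$. Both proofs are in Appendix~\ref{app:theory}.

\begin{proposition}[Error without Noise]\label{prop:lower}
Let $m=n$, $n\le N\le n^2/4$, $\alpha^\star=1$, and $\mathbf E=0$. For every estimator $\Wh$ there is a matrix $\Ws$ of rank at most $2$, with $\|\Ws\|_F=1$ and all entries equal to $\pm b$, such that
\[
\Pr\biggl[\frac{\|\Wh-\Ws\|_F^2}{nm}\ge\frac{b^2n}{16N}\biggr]\ge\frac14 .
\]
\end{proposition}

\paragraph{Discussion.} We compare these statements with the original theorem.

\textit{(i) Recovering the original bound.} Since $(Nn_c/n)/\min(n_c,m)=p(n_c\vee m)$, the tuning $\lambda_c=a\ell_c/\kmin$ is exactly that of \citet{game}. The detailed form of their theorem, in their Appendix~B, assumes $N\min_cn_c/n\gtrsim(n+m)L$ and asserts
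\begin{equation}\label{eq:original}
\frac{\|\Wh-\Ws\|_F^2}{nm}\lesssim\frac{\kmax^2}{\kmin^3}\cdot\frac LN\Bigl[\sigma^2+\frac{R^2L}{p}\Bigr]\sum_{c\in\cC}r_c(n_c\vee m),
\end{equation}
with failure probability $\sum_cd_c^{-1}$ plus two further terms. When $b\lesssim\sigma$, \eqref{eq:rate} implies \eqref{eq:original}, under a weaker sampling condition and with higher probability. Assumption~\ref{ass:noise} remains true if $\sigma$ is enlarged. Hence \eqref{eq:original} holds for every $b$ once $\sigma$ is read as $\sigma\vee b$ in both the tuning and the bound.

\textit{(ii) Why a correction is needed.} Take one category in Proposition~\ref{prop:lower}, with $N=\lfloor n^2/4\rfloor$ and $n$ large. All the original hypotheses then hold for every $\sigma,R>0$, and \eqref{eq:original} fails when these two parameters are small. The term lost in the original proof is the residual from its small-error case. That residual scales with $b^2$ and need not be of lower order.

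\textit{(iii) The simplified rate.} The version in Section~3.3 of \citet{game} drops the term in $R$, which their Appendix~B justifies when $R^2L/p\lesssim\sigma^2$.\footnote{Their Section~3.3 prints this condition with $R/\sigma$ inverted, and gives only a lower bound on $\lambda_c$. We follow their appendix on both points, since letting $R$ or the $\lambda_c$ tend to infinity drives $\Wh$ to zero.} In that regime \eqref{eq:rate} gives, for every $b$ and with the tuning unchanged,
\[
\frac{\|\Wh-\Ws\|_F^2}{nm}\lesssim\frac{\kmax}{\kmin^2}\cdot\frac{(\sigma^2\vee b^2)L}{N}\sum_{c\in\cC}r_c(n_c\vee m).
\]
In the setting of Proposition~\ref{prop:lower}, the $b^2$ term is sharp up to the factor $L$. Because $L/p\le m$, the same rate also holds whenever $R\lesssim\sigma$.

\section{Discussion}

The GAME error bound needs only one spectral estimate, applied once to the noise and once to random signs. Overlap enters through two elementary inequalities, \eqref{eq:split} and \eqref{eq:cs} below. The subspace corollary of \citet{game} is a deterministic perturbation bound in terms of $\|\Wh-\Ws\|_F$, so it combines with Theorem~\ref{thm:main} unchanged. With a single category, our argument is also a proof for the usual box-constrained nuclear-norm estimator under uniform sampling.

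Markov's inequality has a cost: our curvature inequality fails with polynomially small probability, whereas that of \citet{nw} fails with exponentially small probability. This does not affect the theorem, whose failure probability already contains a polynomial term from the noise. We have not optimized the numerical constants.

\appendix

\section{Theory for Overlapping Nuclear-Norm Penalties}\label{app:theory}

Sections~\ref{app:notation}--\ref{app:proof} prove Theorem~\ref{thm:main} under convention (M). Section~\ref{app:projection} transfers the proof to (P), and Section~\ref{app:lower} proves Proposition~\ref{prop:lower}.

\subsection{Notation and standard inequalities}\label{app:notation}

Let $\varepsilon_1,\dots,\varepsilon_N$ be independent uniform signs, independent of everything else, and set
\[
\|\D\|_\Omega^2:=\sum_t\Delta_{\omega_t}^2,\qquad
\bG:=\sum_t\xi_t\,\mathbf e_{i_t}\mathbf e_{j_t}^\top,\qquad
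\bS:=\sum_t\varepsilon_t\,\mathbf e_{i_t}\mathbf e_{j_t}^\top,\qquad
\delta:=\sum_cd_c^{-1}.
\]
All maxima over $\D$ are taken over the compact box $\cB:=\{\D:\|\D\|_\infty\le2b\}$, which contains $\Wh-\Ws$.

\paragraph{Overlap.} For all matrices $\bH,\D$ and real numbers $u_c$,
\begin{align}
\langle\bH,\D\rangle&\le\frac1{\kmin}\sum_c\|\bH_c\|_\op\|\D_c\|_*,\label{eq:split}\\
\sum_cu_c\|\D_c\|_F&\le\Bigl(\kmax\sum_cu_c^2\Bigr)^{1/2}\|\D\|_F.\label{eq:cs}
\end{align}
For \eqref{eq:split}, let $\mathbf K=\operatorname{diag}(\kappa(i))$ and write $\langle\bH,\D\rangle=\sum_c\langle(\mathbf K^{-1}\bH)_c,\D_c\rangle$. Then apply trace duality and $\|(\mathbf K^{-1}\bH)_c\|_\op\le\|\bH_c\|_\op/\kmin$. For \eqref{eq:cs}, use Cauchy--Schwarz and $\sum_c\|\D_c\|_F^2\le\kmax\|\D\|_F^2$.

\paragraph{Mirsky's inequality.} The decreasingly ordered singular values of two matrices of equal size satisfy $\sum_k|\sigma_k(\bA)-\sigma_k(\bB)|\le\|\bA-\bB\|_*$ \citep{mirsky}. If $\bA$ has rank $r$, replacing $\bB$ by $-\bB$ gives
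\begin{equation}\label{eq:mirsky}
\|\bA+\bB\|_*\ge\sum_{k\le r}\bigl(\sigma_k(\bA)-\sigma_k(\bB)\bigr)+\sum_{k>r}\sigma_k(\bB)
\ge\|\bA\|_*+\|\bB\|_*-2\sqrt r\,\|\bB\|_F.
\end{equation}

\paragraph{Matrix Bernstein inequality.} Let $\mathbf Y_t$ be independent centered symmetric $d\times d$ matrices with $\E\mathbf Y_t^k\preceq\frac{k!}2\rho^{k-2}\mathbf V_t$ for all $k\ge2$, where the $\mathbf V_t\succeq0$ are deterministic. With $v=\|\sum_t\mathbf V_t\|_\op$, Theorem~6.2 of \citet{tropp} states that
\begin{equation}\label{eq:bernstein}
\Pr\Bigl[\lambda_{\max}\Bigl(\sum_t\mathbf Y_t\Bigr)\ge\tau\Bigr]\le d\exp\Bigl(-\frac{\tau^2}{2v+2\rho\tau}\Bigr)\qquad(\tau>0).
\end{equation}

\subsection{Lemmas}

\paragraph{Stochastic bounds} One computation covers both $\bG$ and $\bS$.

\begin{lemma}[Spectral Excess]\label{lem:spectral}
For every $c\in\cC$,
\begin{align}
\E\bigl(\|\bG_c\|_\op-16\ell_c\bigr)_+^2&\le\frac{32\,\ell_c^2}{d_c^3\log^2d_c},\label{eq:G}\\
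\E\bigl(\|\bS_c\|_\op-32s_c\bigr)_+^2&\le\frac{185\,p}{d_c^2}.\label{eq:S}
\end{align}
\end{lemma}

\begin{proof}
We have $\E|E_{ij}|^k\le\frac{k!}2(2R)^{k-2}\sigma^2$ for all $k\ge2$; for odd $k$ this follows by Cauchy--Schwarz from the two neighboring even moments. Let $\bJ_t$ be the symmetric $d_c\times d_c$ matrix with zero diagonal blocks and off-diagonal block $(\mathbf e_{i_t}\mathbf e_{j_t}^\top)_c$. Then $\|\bG_c\|_\op=\lambda_{\max}(\sum_t\xi_t\bJ_t)$. The eigenvalues of $\bJ_t$ lie in $\{0,\pm1\}$, so $\pm\bJ_t^k\preceq\bJ_t^2$ for $k\ge2$. Also $\E\bJ_t^2=\operatorname{diag}(m\mathbf I_{n_c},n_c\mathbf I_m)/(nm)$. Thus \eqref{eq:bernstein} applies to $\mathbf Y_t=\xi_t\bJ_t$ with $\rho=2R$ and $v=\sigma^2p(n_c\vee m)$.

For $\tau=4x\ell_c$ with $x\ge1$, we have $(2v+2\rho\tau)\log d_c=2\sigma^2s_c^2+16x\ell_cR\log d_c\le16x\ell_c^2$. Hence $\Pr[\|\bG_c\|_\op\ge4x\ell_c]\le d_c^{1-x}$. Putting $x=4+y$ bounds the left side of \eqref{eq:G} by $16\ell_c^2\int_0^\infty2y\,d_c^{-3-y}\,dy$, which equals its right side.

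Signs satisfy Assumption~\ref{ass:noise} with $\sigma=R=1$. For these parameters $\ell_c\le2s_c$, because $pm=N/n\ge\log d_c$. So \eqref{eq:G} bounds the left side of \eqref{eq:S} by $128s_c^2/(d_c^3\log^2d_c)\le128p/(d_c^2\log2)$.
\end{proof}

\paragraph{Linearizing the loss} The next lemma trades one centered square for one signed linear term. The weights $w_e$ are needed only for convention (P).

\begin{lemma}[One-Sample Exchange]\label{lem:exchange}
Let $F:\cB\to\mathbb R$ be continuous. For each position $e$ let $q_e(\D)=w_e\Delta_e^2$ with $w_e\in[0,1]$, and let $\bar q$ be the average of the $q_e$. If $\omega$ is a uniform position and $\varepsilon$ is an independent uniform sign, then
\[
\E\max_{\D}\bigl\{F(\D)+\bar q(\D)-q_\omega(\D)\bigr\}\le\E\max_{\D}\bigl\{F(\D)+8b\,\varepsilon\Delta_\omega\bigr\}.
\]
\end{lemma}

\begin{proof}
Let $\D^e$ attain the left maximum when $\omega=e$, and let $\omega'$ be an independent copy of $\omega$. Since $\omega$ and $\omega'$ are exchangeable, the left side equals
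\[
\E\bigl[F(\D^\omega)+q_{\omega'}(\D^\omega)-q_\omega(\D^\omega)\bigr]
=\E\bigl[\tfrac12F(\D^\omega)+\tfrac12F(\D^{\omega'})+q_\omega(\D^{\omega'})-q_\omega(\D^\omega)\bigr].
\]
Fix $\omega,\omega'$, and name the two matrices $\bA,\bB$ so that $A_\omega\ge B_\omega$. As $|A_\omega^2-B_\omega^2|\le4b(A_\omega-B_\omega)$, the last integrand is at most
\[
\tfrac12\bigl[F(\bA)+8bA_\omega\bigr]+\tfrac12\bigl[F(\bB)-8bB_\omega\bigr]
\le\E_\varepsilon\max_{\D}\bigl\{F(\D)+8b\,\varepsilon\Delta_\omega\bigr\}.\qedhere
\]
\end{proof}

With $w\equiv1$ we have $\sum_t(\bar q-q_{\omega_t})(\D)=p\|\D\|_F^2-\|\D\|_\Omega^2$. Apply the lemma to $t=N,\dots,1$ in turn. At step $t$, condition on the variables with other indices and absorb their terms into $F$. Weakening $p$ to $p/2$, we obtain, for every continuous $F$,
\begin{equation}\label{eq:linear}
\E\max_{\D}\Bigl\{F(\D)+\frac p2\|\D\|_F^2-\|\D\|_\Omega^2\Bigr\}\le\E\max_{\D}\bigl\{F(\D)+8b\langle\bS,\D\rangle\bigr\}.
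\end{equation}

\paragraph{Curvature from a first moment} The following inequality takes the place of RSC. It holds on the whole box.

\begin{lemma}[Penalized Curvature]\label{lem:curvature}
Let $z:=24000\,b^2\kmax/\kmin^2$. With probability at least $1-\delta/2$,
\[
\frac p4\|\D\|_F^2\le\|\D\|_\Omega^2+\gamma\Phi(\D)+z\qquad\text{for all }\D\in\cB.
\]
\end{lemma}

\begin{proof}
Let $Z:=\max_{\D}\{\frac p4\|\D\|_F^2-\|\D\|_\Omega^2-\gamma\Phi(\D)\}$. Taking $\D=0$ shows that $Z\ge0$. By \eqref{eq:linear} with $F(\D)=-\gamma\Phi(\D)-\frac p4\|\D\|_F^2$,
\[
\E Z\le\E\max_{\D}\Bigl\{8b\langle\bS,\D\rangle-\gamma\Phi(\D)-\frac p4\|\D\|_F^2\Bigr\}.
\]
Put $U_c:=(\|\bS_c\|_\op-32s_c)_+$. Since $\gamma\sigma\ge b$, the tuning gives
\begin{equation}\label{eq:gamma}
\gamma\lambda_c\ge256\,bs_c/\kmin.
\end{equation}
Using \eqref{eq:split} and \eqref{eq:gamma}, and then $\|\D_c\|_*\le\sqrt{d_c}\,\|\D_c\|_F$ and \eqref{eq:cs}, we get
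\[
8b\langle\bS,\D\rangle-\gamma\Phi(\D)\le\frac{8b}{\kmin}\sum_cU_c\|\D_c\|_*
\le\frac{8b}{\kmin}\Bigl(\kmax\sum_cd_cU_c^2\Bigr)^{1/2}\|\D\|_F.
\]
The inequality $ux-px^2/4\le u^2/p$ and \eqref{eq:S} now yield
\[
\E Z\le\frac{64b^2\kmax}{p\,\kmin^2}\sum_cd_c\,\E U_c^2\le11840\,\frac{b^2\kmax}{\kmin^2}\,\delta\le\frac{z\delta}2 .
\]
By Markov's inequality, $\Pr[Z>z]\le\delta/2$.
\end{proof}

\subsection{Frobenius error bound}\label{app:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main} under (M)]
By \eqref{eq:G} and Markov's inequality,
\[
\Pr\bigl[\|\bG_c\|_\op>128\ell_c\bigr]\le\frac{32}{112^2\,d_c^3\log^2d_c}\le\frac1{2d_c}.
\]
So with probability at least $1-\delta$, the conclusion of Lemma~\ref{lem:curvature} holds and $\|\bG_c\|_\op\le\kmin\lambda_c/2$ for all $c$. We work on this event. Put $\D:=\Wh-\Ws$ and $T:=(\kmax\sum_c\lambda_c^2r_c)^{1/2}$.

Comparing the objective at $\Wh$ and at the feasible point $\Ws$ gives
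\begin{equation}\label{eq:optimal}
\|\D\|_\Omega^2\le2\langle\bG,\D\rangle+2\bigl(\Phi(\Ws)-\Phi(\Ws+\D)\bigr).
\end{equation}
By \eqref{eq:split}, $2\langle\bG,\D\rangle\le\Phi(\D)$. By \eqref{eq:mirsky} on each block and \eqref{eq:cs}, $\Phi(\Ws)-\Phi(\Ws+\D)\le2T\|\D\|_F-\Phi(\D)$. Therefore
\begin{equation}\label{eq:basic}
\|\D\|_\Omega^2+\Phi(\D)\le4T\|\D\|_F.
\end{equation}
If $T=0$, then $\Phi(\D)=0$, and $\D=0$ by Assumption~\ref{ass:cover}. Otherwise some $r_c\ge1$, and \eqref{eq:gamma} with $s_c^2\ge p\log2$ shows that $z\le\gamma^2T^2/p$. Since $\gamma\ge1$, Lemma~\ref{lem:curvature} and \eqref{eq:basic} give
\[
\frac p4\|\D\|_F^2\le4\gamma T\|\D\|_F+\frac{\gamma^2T^2}p .
\]
Thus $y=p\|\D\|_F/(\gamma T)$ satisfies $y^2\le16y+4$, so $y\le17$. This is \eqref{eq:general}. To obtain \eqref{eq:rate}, square it and use $\ell_c^2\le2\sigma^2p(n_c\vee m)L+2R^2L^2$ and $p^2nm=pN$.
\end{proof}

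\subsection{Discarding repeated positions}\label{app:projection}

\begin{proof}[Proof of Theorem~\ref{thm:main} under (P)]
Now \eqref{eq:optimal} holds with $\|\PO(\D)\|_F^2$ in place of $\|\D\|_\Omega^2$ and $\PO(\mathbf E)$ in place of $\bG$. The only other facts used about these two objects were \eqref{eq:G} and \eqref{eq:linear}, so it suffices to check those.

For \eqref{eq:G}, set $\xi_t=E_{\omega_t}$ on the first visit to a position, and use a fresh independent copy on every later visit. The resulting pairs $(\omega_t,\xi_t)$ follow (M), and $\PO(\mathbf E)=\E[\bG\mid\mathbf E,\omega_1,\dots,\omega_N]$. The map $\bH\mapsto(\|\bH_c\|_\op-16\ell_c)_+^2$ is convex, so Jensen's inequality transfers \eqref{eq:G} to $\PO(\mathbf E)$.

For \eqref{eq:linear}, let $\theta=1-1/(nm)$, and let $Q_t(\D)$ be the sum of $\Delta_e^2$ over $e\notin\{\omega_1,\dots,\omega_t\}$. Define $q^t_e$ by the weights $w^t_e=\theta^{N-t}\mathbf 1\{e\notin\{\omega_1,\dots,\omega_{t-1}\}\}$. Then $\bar q^{\,t}-q^t_{\omega_t}=\theta^{N-t}Q_t-\theta^{N-t+1}Q_{t-1}$, which telescopes to
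\[
\sum_t\bigl(\bar q^{\,t}-q^t_{\omega_t}\bigr)(\D)=(1-\theta^N)\|\D\|_F^2-\|\PO(\D)\|_F^2 .
\]
Apply Lemma~\ref{lem:exchange} in the order $t=N,\dots,1$ as before. At step $t$ the later terms are already linear, so neither the weights $w^t$ nor any other term depends on $\omega_t$. Finally, $1-\theta^N\ge1-e^{-p}\ge p/2$ because $p\le1$.
\end{proof}

\subsection{Error without noise}\label{app:lower}

The construction hides signs in unsampled blocks, in the spirit of the sampling lower bound of \citet{ct}.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Here $b=1/n$. Let $k=\lfloor1/(4p)\rfloor$, so that $1/(8p)\le k\le n$. For $v\in\{\pm1\}^n$, let $\W^v$ have its first $k$ rows equal to $bv^\top$ and all other entries equal to $b$. This matrix has rank at most $2$ and Frobenius norm $1$.

The expected number of draws in the first $k$ rows is $pnk\le n/4$. So with probability at least $1/2$, at least $n/2$ columns receive no draw in those rows. Fix such a sample. Reversing the signs of $v$ on these columns pairs up the sign vectors. The two matrices in a pair produce the same data and lie at distance at least $2b\sqrt{kn/2}$. For at least one of them, the squared error of the estimator is therefore at least $b^2kn/2\ge b^2n/(16p)$. For uniformly random $v$, an error this large thus has probability at least $1/4$, and so the same holds for some fixed $v$. Dividing by $n^2$ completes the proof.
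\end{proof}

\end{document}
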